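\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\inc}{\Delta_{\MakeLowercase{inc}}}
\newcommand{\dec}{\Delta_{\MakeLowercase{dec}}}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\rmin}{\underline{r}}

\begin{document}
\title{A Tight Additive Guarantee for Recovery of Interdependent Systems with Proportional Repair and Deterioration Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an entity that repairs the components of a disrupted system one at a time, subject to precedence and time constraints, while the unattended components deteriorate and may fail. Gehlot, Sundaram and Ukkusuri showed that targeting the healthiest available component repairs at least half of the optimal number of components, provided that the rates are homogeneous, deterioration is at least as fast as repair, and the data satisfy integrality conditions. We prove that this policy misses the optimum by at most one component, even without the integrality conditions. More generally, suppose that each repair rate is $r$ times the corresponding deterioration rate, for any $r>0$, and let $\sigma$ be the largest repair rate divided by the smallest deterioration rate. We prove that targeting the available component with the least remaining repair time misses the optimum by at most $\lceil r\rceil+\lceil\log_{1+1/r}\sigma\rceil$ components. For all fixed rationals $\sigma\ge r>0$, no polynomial-time algorithm has a smaller worst-case additive loss unless $\mathrm{P}=\mathrm{NP}$. Finally, we give a guarantee for arbitrary rates, whose leading factor is optimal under a hardness assumption on finding dense subgraphs.
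\end{abstract}

\section{Introduction} \label{sec:intro}
We study the recovery model of Gehlot, Sundaram and Ukkusuri \cite{gsu}. A disruption, such as a flood or a cyberattack, leaves the components of a system damaged. In each time-step a single entity raises the health of one component, and the other damaged components lose health. A component that regains full health keeps it, and a component whose health drops to zero is lost. A directed acyclic graph (DAG) specifies which components must be fully repaired before work on another one can begin; for instance, a pump may have to wait for its power supply. The entity wants to complete as many repairs as possible in the time available.

The model is related to the scheduling of jobs whose processing times grow linearly with their starting times. Such jobs have been studied under precedence constraints \cite{gordon}, and the rule that runs the job that would finish first has been analyzed under release times \cite{gkikas}. Those works minimize functions of the completion times, and all jobs are eventually processed. In the recovery model, the loss of one component also blocks all of its descendants, and it can pay to interrupt a repair in order to keep another component alive.

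For systems without precedence or time constraints, the paper \cite{tac} finds optimal policies in several regimes. Precedence constraints were introduced in \cite{necsys} and combined with a time constraint in \cite{gsu}, where the general problem is shown to be NP-hard. The central guarantee of the latter paper \cite[Theorem 3]{gsu} is that targeting the healthiest available component earns at least half of the optimal reward. It requires homogeneous rates, with the deterioration rate and every initial health deficit being positive integer multiples of the repair rate. To our knowledge, this is the best guarantee previously known for that setting. A factor of $1/2$ was also obtained for several entities without precedence constraints \cite{multi}. The example that attains the factor in \cite{gsu} has optimal reward two, so it does not show how the loss grows with the size of the optimum. The paper \cite{gsu} leaves open whether the factor can be improved. It also leaves open the regime in which repair is faster than deterioration, but less than $N-1$ times as fast, where $N$ is the number of components.

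\subsection*{Our contributions}
We analyze the policy that targets the available component with the least remaining repair time. For homogeneous rates it is the policy of \cite{gsu}. Our guarantees hold for every DAG and every time constraint.

First, when all components have the same ratio $r$ of repair rate to deterioration rate, the policy repairs at most
\[
\Lambda=\ceil{r}+\ceil{\log_{1+1/r}\sigma}
\]
fewer components than an optimal policy (Theorem \ref{thm:main}). Here $\sigma$ is the largest repair rate divided by the smallest deterioration rate. For homogeneous rates with $r\le 1$ we have $\Lambda=1$, so the loss of half the optimum in \cite{gsu} is replaced by the loss of one component, with no integrality condition. The theorem also applies when $r>1$, and thus reaches into the regime left open in \cite{gsu}.

Second, the policy loses exactly $\Lambda$ components on instances with arbitrarily large optimal reward (Example \ref{ex:tight}). For all fixed rationals $\sigma\ge r>0$, guaranteeing a loss of at most $\Lambda-1$ is NP-hard (Theorem \ref{thm:hard}). In particular, the problem is NP-hard under the assumptions of \cite[Theorem 3]{gsu}; the reduction in \cite{gsu} uses heterogeneous rates.

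Third, we bound the reward of the policy for arbitrary rates (Theorem \ref{thm:general}). Under a hardness assumption on dense subgraphs, no polynomial-time algorithm improves the leading factor of that bound (Theorem \ref{thm:gamma}).

Section \ref{sec:problem} states the model. Sections \ref{sec:common} and \ref{sec:general} treat equal and unequal ratios, respectively, and the appendix contains the reductions.

\section{Problem Statement} \label{sec:problem}
We use the notation of \cite{gsu}. The components, or \emph{nodes}, form the set $\mathcal{V}=\{1,\ldots,N\}$. Node $j$ has an initial health $v_0^j$, a repair rate $\inc^j$ and a deterioration rate $\dec^j$, all in $(0,1)$. At time-step $t\in\mathbb{N}=\{0,1,\ldots\}$ the entity targets a node $u_t$, and
\begin{equation*}
v^j_{t+1}=\begin{cases}
v_t^j & \text{if } v_t^j\in\{0,1\},\\
\min(1,v_t^j+\inc^j) & \text{if } v_t^j\in(0,1),\ u_t=j,\\
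\max(0,v_t^j-\dec^j) & \text{if } v_t^j\in(0,1),\ u_t\ne j.
\end{cases}
\end{equation*}
A node is (permanently) \textbf{repaired} at the first time its health is $1$, and it \textbf{fails} at the first time its health is $0$. The precedence constraints are given by a DAG $G=\{\mathcal{V},\mathcal{E}\}$. A node may be targeted only when all of its in-neighbors have been repaired.

\begin{problem} \label{problem}
Given $G$, the initial health values, the rates and $T\in\mathbb{N}\cup\{\infty\}$, choose the controls $u_t$, $0\le t\le T$, subject to the precedence constraints, so as to maximize the \emph{reward}, which is the number of nodes repaired by time $T+1$. The optimal reward is denoted by $J^*$.
\end{problem}

A control sequence is \textbf{non-jumping} if it never switches away from a node before that node is repaired. We place no such restriction on the sequences in Problem \ref{problem}.

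\begin{definition} \label{def:policy}
Node $j$ is \emph{available} at time $t$ if $0<v_t^j<1$ and all of its in-neighbors have been repaired. Its \emph{remaining repair time} is $w_t^j=(1-v_t^j)/\inc^j$, and we write $m_j=w_0^j$. The policy $\pi$ targets an available node with the least remaining repair time, breaking ties arbitrarily. If no node is available, it takes any permitted action. Its reward is denoted by $J_\pi$.
\end{definition}

While $\pi$ works on a node, the remaining repair time of that node falls, those of the other available nodes rise, and no new node becomes available. Hence, once $\pi$ selects an available node $j$ at time $t$, it stays with $j$ and repairs it at time $t+\ceil{w_t^j}$.

Our bounds are expressed in terms of the ratios $r_j=\inc^j/\dec^j$ and the quantities
\begin{gather*}
r=\max_j r_j,\qquad \rmin=\min_j r_j,\qquad b=1+\frac1r,\\
M=\frac{1}{\max_j\inc^j},\qquad H=\frac{1}{\min_j\dec^j},\qquad \sigma=\frac{H}{M}.
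\end{gather*}
Since $\sigma\ge r$ and $rb=r+1>1$, we always have
\begin{equation}
\ceil{\log_b\sigma}\ge 0. \label{eq:nonneg}
\end{equation}
The rates are \emph{homogeneous} if neither $\inc^j$ nor $\dec^j$ depends on $j$. This is equivalent to $\rmin=r=\sigma$.

In statements about complexity, the data are rationals written in binary, and an algorithm returns a description of a control sequence together with its reward. The policy $\pi$ gives a polynomial-time algorithm in this sense, since it can be simulated one repair at a time.

\section{Control Sequences for a Common Ratio of Repair to Deterioration} \label{sec:common}
The theorems of this section assume that $r_j=r$ for all $j$. We prove the first two lemmas for arbitrary rates, because Section \ref{sec:general} uses them as well.

\subsection{Properties of arbitrary sequences}
Fix a control sequence $A$, possibly with jumps, that respects the precedence constraints. Let $i_1,\ldots,i_x$ be the nodes that it repairs by time $T+1$, and let $\tau_1<\cdots<\tau_x$ be the times at which they are repaired. Let $a_k\ge1$ be the number of time-steps before $\tau_k$ in which $i_k$ is targeted. Put $X_0=0$ and, for $1\le k\le x$,
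\[
X_k=a_1+\cdots+a_k,\qquad Z_k=bX_{k-1}+m_{i_k}.
\]
Thus $X_k$ is an integer and $X_k\le\tau_k\le T+1$.

The first part of the next lemma is a version, for sequences with jumps, of the geometric growth of repair times observed in \cite[Lemma 2]{tac}. The second part limits what can be gained by jumping.

\begin{lemma} \label{lem:growth}
For $1\le k\le x$,
\begin{equation}
X_k\ge\Big(1+\frac{1}{r_{i_k}}\Big)X_{k-1}+m_{i_k}\ge Z_k. \label{eq:growth}
\end{equation}
In particular, $X_{k+1}\ge bX_k$ and $Z_{k+1}\ge bZ_k$ for $k<x$. Moreover,
\begin{equation}
Z_k<H\quad\text{whenever}\quad k+\ceil{r}\le x. \label{eq:horizon}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $Y=\tau_k-X_k\ge0$. Before time $\tau_k$, node $i_k$ gains health in $a_k$ time-steps and loses health in the other $X_{k-1}+Y$ time-steps. It reaches full health without failing, so
\[
a_k\ge m_{i_k}+(X_{k-1}+Y)/r_{i_k}.
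\]
This gives \eqref{eq:growth}. It also gives $X_k\ge Z_k+Y/r$, and hence
\begin{equation}
\tau_k\ge Z_k+bY. \label{eq:tau}
\end{equation}

Suppose that $k+\ceil r\le x$. Before time $\tau_k$, the nodes $i_{k+1},\ldots,i_{k+\ceil r}$ are targeted at most $Y$ times in total. One of them, say $j$, is therefore targeted $a\le Y/r$ times. Its health stays in $(0,1)$ up to and including time $\tau_k$, so
\[
v_0^j+a\inc^j-(\tau_k-a)\dec^j>0.
\]
Dividing by $\dec^j$ and using \eqref{eq:tau}, we obtain
\[
H>\frac{v_0^j}{\dec^j}>\tau_k-(1+r_j)a\ge\tau_k-bY\ge Z_k.
\]
This proves \eqref{eq:horizon}.
\end{IEEEproof}

\subsection{Near-optimal policy}
The analysis in \cite{gsu} turns an optimal sequence into the sequence of $\pi$ by repeated exchanges, each of which may cost one node. We instead compare the duration of the $k$th repair of $\pi$ with the total work $X_k$ that $A$ spends on its first $k$ repairs. For this purpose, define $P_1<\cdots<P_x$ recursively by
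\begin{equation}
P_k=\sum_{l=1}^{k}m_{i_l}+\frac{1}{\rmin}\sum_{l=1}^{k-1}\ceil{P_l}. \label{eq:P}
\end{equation}
Equivalently, $P_1=m_{i_1}=Z_1$ and
\begin{equation}
P_{k+1}=P_k+\ceil{P_k}/\rmin+m_{i_{k+1}}. \label{eq:Prec}
\end{equation}
The next proof uses the first node of $A$ that $\pi$ has not yet repaired as a point of comparison. This device is standard in bottleneck scheduling; compare \cite{lawler}.

\begin{lemma} \label{lem:criterion}
Let $y\ge1$ be an integer, let $\theta\ge1$, and put $d=\ceil{\log_b(\theta\sigma)}$. Suppose that
\[
x\ge y+d+\ceil r,\qquad P_y\le\theta Z_y,\qquad \ceil{P_y}\le\theta X_y.
\]
Then $J_\pi\ge y$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:nonneg} we have $d\ge0$. Lemma \ref{lem:growth} gives
\[
\sigma P_y\le b^dZ_y\le Z_{y+d}<H.
\]
Hence $P_k<M$ for all $k\le y$.

Run $\pi$ without the time constraint, and put $S_0=0$. We show by induction on $k\le y$ that $\pi$ completes a $k$th repair, at a time
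\begin{equation}
S_k\le\ceil{P_1}+\cdots+\ceil{P_k}. \label{eq:S}
\end{equation}
By time $S_{k-1}$ the policy has repaired $k-1$ nodes and has targeted no other node. Let $j$ be the first node in the list $i_1,\ldots,i_k$ that is not among them. The in-neighbors of $j$ precede it in this list, so $\pi$ has repaired all of them. By \eqref{eq:P} and the induction hypothesis,
\[
m_j+S_{k-1}/r_j\le P_k<M\le 1/\inc^j.
\]
The health of $j$ at time $S_{k-1}$ is therefore
\[
1-\inc^j\,(m_j+S_{k-1}/r_j)>0.
\]
Thus $j$ is available, and its remaining repair time is at most $P_k$. The node that $\pi$ selects is then repaired within $\ceil{P_k}$ time-steps, which proves \eqref{eq:S}.

It remains to check the time constraint. By \eqref{eq:P} and \eqref{eq:S},
\[
S_y\le\rmin P_y+\ceil{P_y}\le(r+1)\ceil{P_y}\le br\theta X_y.
\]
Since $r\theta\le\sigma\theta\le b^d$ and $y+d+1\le x$, Lemma \ref{lem:growth} yields
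\[
S_y\le b^{d+1}X_y\le X_{y+d+1}\le T+1.
\]
Hence all $y$ repairs count towards the reward.
\end{IEEEproof}

We can now prove our main result.

\begin{theorem} \label{thm:main}
Let $G$ be any DAG and let $T\in\mathbb{N}\cup\{\infty\}$. Suppose that $\inc^j=r\dec^j$ for all $j\in\mathcal V$, where $r>0$ is arbitrary. Then
\[
J_\pi\ge J^*-\Lambda,\qquad\text{where}\quad \Lambda=\ceil r+\ceil{\log_{1+1/r}\sigma}.
\]
Moreover, $J_\pi\ge J^*/(1+\Lambda)$.
\end{theorem}

\begin{IEEEproof}
We may assume that $J^*\ge1$. Take $A$ to be optimal, so that $x=J^*$. We claim that
\begin{equation}
P_k\le Z_k\quad\text{and}\quad\ceil{P_k}\le X_k,\qquad 1\le k\le x. \label{eq:compare}
\end{equation}
The second inequality follows from the first, because $X_k$ is an integer and $Z_k\le X_k$. The first holds for $k=1$. If \eqref{eq:compare} holds for some $k<x$, then \eqref{eq:Prec} and $\rmin=r$ give
\[
P_{k+1}\le X_k+X_k/r+m_{i_{k+1}}=Z_{k+1}.
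\]
This proves the claim. If $x>\Lambda$, Lemma \ref{lem:criterion} with $\theta=1$ and $y=x-\Lambda$ shows that $J_\pi\ge x-\Lambda$. If $x\le\Lambda$, this bound is trivial.

Node $i_1$ is available at time $0$, so $\pi$ completes its first repair by time $\ceil{m_{i_1}}\le X_1\le T+1$. Thus $J_\pi\ge1$, and $J^*\le J_\pi+\Lambda\le(1+\Lambda)J_\pi$.
\end{IEEEproof}

\begin{corollary} \label{cor:one}
Suppose that the rates are homogeneous and $\dec\ge\inc$. For every DAG and every $T$, the policy that targets the healthiest available node repairs at least $\max(J^*-1,\,J^*/2)$ nodes.
\end{corollary}

\begin{IEEEproof}
This policy is $\pi$. Since $\sigma=r\le1$, inequality \eqref{eq:nonneg} gives $\Lambda=1$.
\end{IEEEproof}

\begin{remark}
In the setting of Corollary \ref{cor:one}, some non-jumping sequence is optimal \cite[Theorem 1]{gsu}. For a fixed $\varepsilon\in(0,1)$, one can try $\pi$ and all non-jumping sequences of at most $1/\varepsilon$ repairs, and keep the best. This takes polynomial time and earns at least $(1-\varepsilon)J^*$.
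\end{remark}

\begin{remark}
For homogeneous rates with $r=2,3,10$, the values of $\Lambda$ are $4,7,35$, and $\Lambda\sim r\ln r$ as $r\to\infty$. The additive bound is informative only when $J^*>\Lambda$. It does not supersede the separate guarantee of \cite{gsu} for disjoint trees, which assumes $r_j>N-1$.
\end{remark}

\subsection{Optimality of the bound}
Our lower bounds place many healthy nodes behind one node that is easy to lose. Given $r$ and $H>\max(1,r)$, call a node \emph{standard} if
\[
\inc^j=r/H,\qquad\dec^j=1/H,\qquad v_0^j=1-r/H,
\]
so that $m_j=1$.

\begin{lemma} \label{lem:finish}
Let $T=\infty$ and let $k\ge0$ be an integer. Suppose that at time $t$ there are $k+\ceil r$ standard nodes that have never been targeted and whose in-neighbors have all been repaired. If $b^k(t+2r)\le H$, then all of these nodes can be repaired.
\end{lemma}

\begin{IEEEproof}
Each of the nodes has health $1-(t+r)/H\ge r/H$ at time $t$. We use induction on $k$. If $k\ge1$, repair one node without jumping. This ends at time $t'=t+\ceil{1+t/r}\le bt+2$, so
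\begin{equation}
t'+2r\le b(t+2r), \label{eq:step}
\end{equation}
and the induction hypothesis applies at time $t'$.

If $k=0$, proceed in rounds, targeting each of the nodes that is still unrepaired once per round. Within a round, a node loses at most $(\ceil r-1)/H<r/H$, so it does not fail. It is either repaired or ends the round with its health increased by at least $(r+1-\ceil r)/H>0$. All the nodes are therefore repaired after finitely many rounds.
\end{IEEEproof}

The following example extends \cite[Example 1]{gsu}. It shows that the loss $\Lambda$ occurs for every positive value of $J_\pi$, even when $G$ consists of rooted trees.

\begin{example} \label{ex:tight}
Fix reals $\sigma\ge r>0$ and an integer $y\ge1$. Let $T=\infty$ and $\ell=\ceil{\log_b\sigma}$, take $M$ large, and put $H=\sigma M$. The graph starts with a directed path of $y-1$ standard nodes. The last node of the path, if there is one, is the in-neighbor of two nodes $g$ and $h$. These have repair rate $1/M$, deterioration rate $1/(rM)$, and initial health values given by $m_g=M/b$ and $m_h=M/b+1$. Node $h$ is the in-neighbor of $\Lambda=\ell+\ceil r$ further standard nodes.

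For large $M$, the policy $\pi$ finishes the path at a time $t_0$ that does not depend on $M$, and both $g$ and $h$ are then available. It selects $g$ and repairs it at a time $t\ge M/b$. Since $m_h+t/r>M/b+M/(br)=M$, node $h$ has failed by then. Thus $J_\pi=y$.

If $h$ is selected instead, it is repaired at a time $t\le bt_0+M/b+2$. Since $b^{\ell-1}<\sigma$, we have $b^\ell(t+2r)\le\sigma M$ for large $M$. Lemma \ref{lem:finish} gives $J^*\ge y+\Lambda$, and equality holds by Theorem \ref{thm:main}. For $y=1$ the factor $1/(1+\Lambda)$ is attained as well.
\end{example}

The same loss is forced on every efficient algorithm. We prove the next two results in the appendix.

\begin{theorem} \label{thm:hard}
Fix rationals $\sigma\ge r>0$. Among the instances with these parameters, $T=\infty$ and $\inc^j=r\dec^j$ for all $j$, it is NP-hard to distinguish $J^*=N$ from $J^*\le N-\Lambda$. Hence, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm earns at least $J^*-\Lambda+1$ on all such instances. If $\sigma=r$ and $1/r$ is an integer, this remains true when every $m_j$ is an integer, which is the setting of \cite[Theorem 3]{gsu}.
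\end{theorem}

When $\sigma$ is allowed to grow with the instance, the reduction strengthens the NP-hardness result of \cite{gsu} to the following gap.

\begin{corollary} \label{cor:poly}
For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $J^*=N$ from $J^*\le N^{\varepsilon}$, even when $T=\infty$ and $\inc^j=\dec^j$ for all $j$.
\end{corollary}

\section{Control Sequences for Arbitrary Rates} \label{sec:general}
We now allow the ratios $r_j$ to differ. Define
\[
\bar b=1+1/\rmin,\qquad \gamma=\log_b\bar b\ge1.
\]

\subsection{Near-optimal policy}

\begin{theorem} \label{thm:general}
Every instance of Problem \ref{problem} satisfies
\begin{equation}
J^*\le\ceil r+\ceil{\gamma J_\pi+\log_b(2\sigma)}. \label{eq:general}
\end{equation}
In particular, $J_\pi\ge J^*/\gamma-C$, where $C$ depends only on $r$ and $\sigma$.
\end{theorem}

\begin{IEEEproof}
Take $A$ to be optimal, and put $\lambda=\bar b/b=b^{\gamma-1}\ge1$. We claim that, for $1\le k\le x$,
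\begin{equation}
P_k\le2\lambda^{k-1}Z_k\quad\text{and}\quad P_k+1\le2\lambda^{k-1}X_k. \label{eq:compare2}
\end{equation}
For $k=1$ this follows from $P_1=Z_1\le X_1$ and $X_1\ge1$. If it holds for some $k<x$, then \eqref{eq:Prec} gives
\begin{align*}
P_{k+1}+1&\le\bar b\,(P_k+1)+m_{i_{k+1}}\\
&\le2\lambda^k(bX_k+m_{i_{k+1}})=2\lambda^kZ_{k+1}.
\end{align*}
Since $Z_{k+1}\le X_{k+1}$, both inequalities hold for $k+1$.

Let $y=J_\pi+1$ and $\theta=2\lambda^{y-1}$. The integer $d$ of Lemma \ref{lem:criterion} is then $\ceil{(\gamma-1)J_\pi+\log_b(2\sigma)}$. If \eqref{eq:general} were false, we would have $x\ge y+d+\ceil r$. Lemma \ref{lem:criterion} and \eqref{eq:compare2} would then give $J_\pi\ge y$, a contradiction.
\end{IEEEproof}

\subsection{Optimality of the leading factor}
We do not claim that the additive term in Theorem \ref{thm:general} is the best possible. The factor $1/\gamma$ is optimal under the following assumption.

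\begin{assumption} \label{assum:dks}
For no constant $\delta\in(0,1)$ is there a polynomial-time algorithm that, given an undirected graph and an integer $p$ at most its number of vertices, distinguishes the case in which the graph has a clique on $p$ vertices from the case in which every set of $p$ vertices spans at most $\delta\binom p2$ edges.
\end{assumption}

By a theorem of Manurangsi \cite[Theorem 1]{manurangsi}, Assumption \ref{assum:dks} holds if there is no constant $c>0$ for which 3SAT on $n$ variables can be solved in time $O(2^{n^{1-c}})$. We use the assumption only in the next result, which is proved in the appendix.

\begin{theorem} \label{thm:gamma}
Suppose that Assumption \ref{assum:dks} holds. Fix rationals $r>\rmin>0$ and constants $\alpha\in(1/\gamma,1]$ and $C\ge0$. No polynomial-time algorithm earns at least $\alpha J^*-C$ on all instances with these values of $r$ and $\rmin$, with $\sigma=r$ and $T=\infty$.
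\end{theorem}

\section{Conclusions}
For repair rates proportional to deterioration rates, we found the exact worst-case additive loss of the policy that targets the least remaining repair time. For fixed rational parameters, no polynomial-time algorithm has a smaller loss unless $\mathrm{P}=\mathrm{NP}$. In the setting of the $1/2$ guarantee of \cite{gsu}, this loss is one node. Open questions include the best additive term for unequal ratios, whether Theorem \ref{thm:gamma} follows from $\mathrm{P}\ne\mathrm{NP}$ alone, and the best guarantee for weighted nodes. Our reductions use exponentially small rates, so they also leave open the case in which all rates are at least inverse polynomial in $N$.

\section{Appendix}
Both reductions create nodes for the vertices and edges of an undirected graph, and make each edge depend on its endpoints. This encoding appears in \cite{garey} and is also used in \cite{gsu}. There, the edges are given earlier deadlines than the vertices. In our first reduction the two kinds of nodes have the same rates, and the clique is detected through the total time needed to repair all of them.

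\begin{IEEEproof}[Proof of Theorem \ref{thm:hard}]
We reduce from the NP-complete \textit{Clique} problem: given a simple graph $G'$ with $s$ vertices and $q$ edges, and an integer $p$, decide whether $G'$ has a clique on $p$ vertices. We may assume that $2\le p<s$, adding an isolated vertex if necessary.

\emph{Construction.} Fix a positive integer $c$ with $b^c\ge r+3$, and let $\ell=\ceil{\log_b\sigma}$. Put
\begin{gather*}
n=s+cq,\qquad \phi_i=i+c\binom{i-1}{2},\\
F=\sum_{i=1}^p b^{\,n-\phi_i},\qquad f=b^{\,n-\phi_{p+1}},\\
W=\ceil{2rb^{\phi_{p+1}}},\qquad D=\ceil{W(F+(r+3)f)}.
\end{gather*}
Since $b^{\ell-1}<\sigma$, there is a least integer $M$ such that
\begin{gather}
rM>D+rW+1, \label{eq:M1}\\
b^{\ell-1}(M+D+2r)\le\sigma M. \label{eq:M2}
\end{gather}
Let $H=\sigma M$. The instance has the following nodes.
\begin{itemize}
\item Each vertex of $G'$ gives a \emph{vertex node} with repair rate $r/H$, deterioration rate $1/H$ and initial health $1-rW/H$. Thus $m_j=W$ for these nodes.
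\item Each edge of $G'$ gives $c$ standard nodes, called \emph{edge nodes}. Their in-neighbors are the vertex nodes of the two endpoints.
\item A node $h$ has all $n$ vertex and edge nodes as in-neighbors. It has repair rate $1/M$, deterioration rate $1/(rM)$ and initial health $D/(rM)$. If it is not targeted, it fails exactly at time $D$.
\item There are $\Lambda-1$ further standard nodes, called \emph{leaves}, whose only in-neighbor is $h$.
\end{itemize}
Thus $N=n+\Lambda$. By \eqref{eq:M1} and $H\ge rM$, all rates and initial health values lie in $(0,1)$. Every node has ratio $r$, the largest repair rate is $1/M$, and the smallest deterioration rate is $1/H$, so the instance has the required parameters. For fixed $r$ and $\sigma$, all the numbers have polynomially many bits and can be computed in polynomial time. If $1/r$ is an integer, then $m_h=M-D/r$ is an integer, as are all the other $m_j$.

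\emph{Suppose that $G'$ has a clique on $p$ vertices.} List the vertex nodes of the clique, and follow each of them by the edge nodes that join it to the earlier ones. Then list the remaining vertex nodes, and finally the remaining edge nodes. Call the resulting order $j_1,\ldots,j_n$. It respects the precedence constraints, and for $i\le p+1$ its $i$th vertex node is in position $\phi_i$.

Repair these nodes in order, without jumping. If node $j$ has not failed when it is reached at time $t$, then it is repaired at time $t+\ceil{m_j+t/r}\le bt+m_j+1$. As long as none of the $n$ nodes fails, the elapsed time is therefore at most
\begin{align*}
\sum_{k=1}^n b^{n-k}(m_{j_k}+1)
&\le W\Big(F+f\sum_{k\ge0}b^{-k}\Big)+2\sum_{k=0}^{n-1}b^k\\
&\le W(F+(r+1)f)+2rb^n\\
&\le W(F+(r+2)f)<D.
\end{align*}
Up to time $D$, each of these nodes has health at least $1-(rW+D)/H>0$. Hence none of them fails, and all are repaired before time $D$.

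Node $h$ is then available, and it can be repaired by time $D+M$. If $\ell=0$, then $r\le\sigma\le1$, so $\Lambda=1$ and there are no leaves. If $\ell\ge1$, there are $(\ell-1)+\ceil r$ leaves, and they can all be repaired by \eqref{eq:M2} and Lemma \ref{lem:finish}. Thus $J^*=N$.

\emph{Suppose that $G'$ has no clique on $p$ vertices.} Assume that some sequence $A$ repairs $h$. The first $n$ nodes $i_1,\ldots,i_n$ that it repairs are the vertex and edge nodes. The edge nodes that precede the $i$th vertex node belong to edges among the first $i-1$ vertices, so that vertex node is in position at most $\phi_i$. The first $p$ vertices do not form a clique, so the $(p+1)$st vertex node is in position at most $\phi_{p+1}-c$. Iterating \eqref{eq:growth} gives
\[
X_n\ge\sum_{k=1}^nb^{n-k}m_{i_k}\ge W(F+b^cf).
\]
Since $b^c\ge r+3$ and $X_n$ is an integer, we have $\tau_n\ge X_n\ge D$. Node $h$ cannot be targeted before time $\tau_n$, so it fails, which is a contradiction. Neither $h$ nor a leaf can be repaired, and thus $J^*\le n=N-\Lambda$.

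An algorithm that always earns at least $J^*-\Lambda+1$ earns more than $n$ exactly when the clique exists, so it decides \textit{Clique}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:poly}]
Use the same construction with $r=1$, $c=2$ and $\sigma=2^\ell$, where $\ell=n^{\ceil{1/\varepsilon}}$. Condition \eqref{eq:M2} becomes $M\ge D+2$, so the construction still takes polynomial time. If the clique exists, then $J^*=N$. Otherwise $J^*\le n\le N^\varepsilon$, because $N\ge\ell$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:gamma}]
Choose a positive integer $K$ with $\alpha K\ge K/\gamma+3$, and put $\delta=1/(2K(K+2)^2)$. Let $(G',p)$ be an input to the problem in Assumption \ref{assum:dks}. We may assume that $G'$ has an edge and that $p$ exceeds any given constant, since the other inputs can be decided directly. Below, $O(1)$ denotes a constant that depends only on $r$ and $\rmin$. Put
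\[
Q=p(p-1),\qquad H=2r\,\bar b^{\,Q}\,b^{KQ}.
\]
Each vertex of $G'$ gives $p-1$ \emph{slow} nodes, with repair rate $\rmin/H$, deterioration rate $1/H$ and initial health $1-\rmin/H$. Each edge gives $2K$ standard nodes, whose in-neighbors are all the slow nodes of its two endpoints. This instance has $\sigma=r$ and can be built in polynomial time.

Suppose that $G'$ has a clique on $p$ vertices. Repair its $Q$ slow nodes and then its $KQ$ standard nodes, without jumping. As in \eqref{eq:step}, repairing a slow node multiplies $t+2r$ by at most $\bar b$, and repairing a standard node multiplies it by at most $b$. Hence $t+2r\le H$ throughout, no node fails during this period, and $J^*\ge KQ$. An algorithm with the stated guarantee earns at least
\begin{equation}
\alpha KQ-C\ge(K/\gamma+3)Q-C. \label{eq:yes}
\end{equation}

Suppose instead that every set of $p$ vertices spans at most $\delta\binom p2$ edges. Let an optimal sequence $A$ repair $x$ nodes, of which $z$ are slow. We claim that
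\begin{equation}
z\le\log_{\bar b}H+\ceil r+2\le(1+K/\gamma)Q+O(1). \label{eq:slow}
\end{equation}
The second inequality follows from the definition of $H$. The first is clear if $z\le\ceil r+2$. Otherwise, put $k=x-\ceil r\ge3$. At least $z-\ceil r-2$ of the nodes $i_2,\ldots,i_{k-1}$ are slow. Since $X_1\ge1$, Lemma \ref{lem:growth} gives
\[
\bar b^{\,z-\ceil r-2}\le X_{k-1}\le Z_k<H,
\]
which proves \eqref{eq:slow}.

For large $p$ it follows that $z\le(K+2)Q$. Thus at most $(K+2)p$ vertices have all of their slow nodes repaired. Enlarge this set of vertices to size $p$ if it is smaller. Averaging over its subsets of size $p$ shows that it spans at most $\delta(K+2)^2p^2/2$ edges. Hence $A$ repairs at most $K\delta(K+2)^2p^2=p^2/2\le Q$ standard nodes, and
\[
J^*\le(K/\gamma+2)Q+O(1).
\]
For large $p$ this is smaller than the right-hand side of \eqref{eq:yes} by at least $Q/2$. The reward of the algorithm therefore distinguishes the two cases, contrary to Assumption \ref{assum:dks}.
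\end{IEEEproof}

\end{document}
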